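# Two-sided Jackson estimates for q-deformed hyperbolic tangent multilayer neural network operators with unequal, comparable widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the uniform error of the multilayer operators $L_{m_r}\cdots L_{m_1}$, $m_1\le\dots\le m_r$, on Banach space valued functions over a box or $\mathbb R^N$. The layers are the normalized, quasi-interpolation, Kantorovich or quadrature operators generated by the $q$-deformed, $\lambda$-parametrized hyperbolic tangent. For all such widths we replace the known sum of $r$ one-layer errors by a single modulus of continuity. When $m_r/m_1$ is bounded, and for Kantorovich layers without this restriction, we find the exact order of the error on every class $H^\omega$, for each width vector and uniformly in the depth. Suppose in addition that $q=1$ and that the layers are quasi-interpolation operators, or normalized operators on a box with integer vertices. If $p$ is the number of distinct widths, the argument of the modulus then lies between constant multiples of $(\sqrt r+p/\ln(e+m_1/p))/m_1$ and $(\sqrt r+p)/m_1$, and both ends are attained. In this setting the networks converge for all bounded uniformly continuous functions if and only if $r=o(m_1^2)$ and $p=o(m_1)$. We also characterize the parameters for which $\sum 1/m_i$ governs the order for all nondecreasing widths.

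## 1. Introduction

Jackson type inequalities for neural network operators go back to Anastassiou [2]. Chen and Cao [7] treated the logistic activation, Anastassiou [3] the multivariate hyperbolic tangent, and Costarelli and Spigler [10] a class of symmetric sigmoids. For one layer and a rapidly decaying symmetric density, Coroianu, Costarelli and Kadak [9] obtained the order $\omega_1(f,1/n)$. Inverse theorems are due to Coroianu and Costarelli [8].

Our starting point is [4]. Its most general result, Theorem 3.9, contains its Theorems 3.1, 3.3–3.5, 3.7 and 3.8. It states that, for $0<\beta<1$ and $m_1\le\dots\le m_r$ with $m_1^{1-\beta}>2$,

$$
\|L_{m_r}\cdots L_{m_1}f-f\|_\infty\le c_N\sum_{i=1}^r\Big[\omega_1(f,\phi(m_i))+2Te^{-2\lambda m_i^{1-\beta}}\|f\|_\infty\Big]. \tag{1}
$$

Here $\phi(n)$ is $n^{-\beta}$ or $n^{-1}+n^{-\beta}$, and $c_N,T$ are constants. Adding up the best one-layer estimates instead gives a multiple of $\sum_i\omega_1(f,1/m_i)$. Two recent papers study the powers of one fixed operator. Acu and Raşa [1] use the associated Markov chain to find their limit for compactly supported kernels, and He [11] discusses drift-diffusion limits for Kantorovich kernel operators. None of these works gives the order of the error for unequal widths.

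We show that this order depends on the gaps $m_{i+1}-m_i$. Theorem 3.1 sharpens (1), up to a constant factor, for all widths. Theorem 3.2 gives the matching lower bound when $m_r/m_1$ is bounded or the layers are of Kantorovich type. Theorems 3.3–3.5 evaluate the order under the same condition, on $\mathbb R^N$ and on boxes with integer vertices. Their central point is that, for point samples and $q=1$, the errors caused by changing the width can cancel by a logarithmic factor and by no more. This yields a necessary and sufficient condition for convergence. Theorem 3.6 concerns unrestricted widths. For $r=1$ we recover the known order.

We compare a Markov chain with a deterministic recursion by martingale and Gronwall estimates, a classical method (see Kurtz [12]). Theorem 3.4 adapts to compositions of maps the idea of testing a sine series with positive coefficients against a kernel with positive sine transform (compare Paley [13]). Theorem 3.5 uses the argument of Chaundy and Jolliffe [6].

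## 2. About the density $M_{q,\lambda}$ and the random walk of a multilayer operator

Let $q,\lambda>0$ and $s_q:=\frac{\ln q}{2\lambda}$. As in [4], put

$$
g_{q,\lambda}(t):=\frac{e^{\lambda t}-qe^{-\lambda t}}{e^{\lambda t}+qe^{-\lambda t}}=\tanh\lambda(t-s_q),\qquad
M_{q,\lambda}(t):=\frac{g_{q,\lambda}(t+1)-g_{q,\lambda}(t-1)}4,
$$

and $Z_{q,\lambda}(x):=\prod_{\nu=1}^NM_{q,\lambda}(x_\nu)$. We also use the smooth, odd, $1$-periodic function

$$
\psi(t):=\sum_{k=1}^\infty\frac{h_k}{\pi k}\sin 2\pi kt,\qquad h_k:=\frac{\pi^2k/\lambda}{\sinh(\pi^2k/\lambda)}>0. \tag{2}
$$

Note that $\|\psi'\|_\infty=\psi'(0)>0$.

The letters $K,c$ denote positive constants that may change from line to line, and $\asymp$ denotes a two-sided inequality with such constants. They never depend on the function, the modulus, the point, the depth or the widths. In Lemmas 2.1–2.4 and Theorem 3.1 they depend only on $q,\lambda$. Elsewhere they may also depend on $N$, the box, the quadrature rule and the bound $\Lambda_0$, when one is assumed.

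**Lemma 2.1.** *Let $W$ have distribution function $\frac12(1+\tanh\lambda w)$, and let $\chi$ be independent of $W$ and uniform on $\{0,1\}$. Put $J(t):=\lfloor t-s_q-W\rfloor+\chi$. Then*

$$
\mathbb P(J(t)=k)=M_{q,\lambda}(t-k),\qquad \mathbb EJ(t)=t-s_q+\psi(t-s_q),\qquad \mathbb E|J(t)-t|^4\le K. \tag{3}
$$

*Moreover $1+\psi'>0$.*

**Proof.** We have $\mathbb P(J(t)=k)=\frac12\mathbb P(k-1\le t-s_q-W<k+1)=M_{q,\lambda}(t-k)$. With $\{\cdot\}$ the fractional part,

$$
J(t)-t=-s_q-W+\chi-\{t-s_q-W\},
$$

which gives the moment bound. The series $\sum_k\frac{\sin2\pi ku}{\pi k}$ converges boundedly to $\frac12-\{u\}$ for $u\notin\mathbb Z$. The logistic variable $W$ is symmetric and $\mathbb E\cos2\pi kW=h_k$. This gives the mean. Finally, by Poisson summation, $1+\psi'(t)=1+2\sum_kh_k\cos2\pi kt$ is the periodization of the positive density of $W$. ■

Let $(X,\|\cdot\|)$ be a nonzero Banach space. The four operators of [4] are

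$$
A_n(f,x):=\frac{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}f(k/n)Z_{q,\lambda}(nx-k)}{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}Z_{q,\lambda}(nx-k)},\qquad
B_n(f,x):=\sum_{k\in\mathbb Z^N}f\Big(\frac kn\Big)Z_{q,\lambda}(nx-k),
$$

$$
C_n(f,x):=\sum_{k\in\mathbb Z^N}\Big(\int_{[0,1]^N}f\Big(\frac{k+v}n\Big)dv\Big)Z_{q,\lambda}(nx-k),
$$

$$
D_n(f,x):=\sum_{k\in\mathbb Z^N}\Big(\sum_{j=0}^{\theta}w_jf\Big(\frac{k+j/\theta}n\Big)\Big)Z_{q,\lambda}(nx-k).
$$

Vector operations are coordinatewise, $\theta\in\mathbb N^N$, $w_j\ge0$ and $\sum w_j=1$. We write $L_n$ for any one of the four families.

For $A_n$ put $I_\nu:=[a_\nu,b_\nu]$, where $a_\nu<b_\nu$, and assume $\lceil na_\nu\rceil\le\lfloor nb_\nu\rfloor$ for every width $n$ that is used. For the other families put $I_\nu:=\mathbb R$. Let $Y:=\prod I_\nu$, and let $\Omega$ be the space of bounded continuous functions $Y\to X$. We write

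$$
\langle t\rangle:=\min\{1,t\}\ \text{ for }A_n,\qquad \langle t\rangle:=t\ \text{ for }B_n,C_n,D_n.
$$

Define a random vector $V\in[0,1]^N$ as follows. It is $0$ for $A_n$ and $B_n$, it is uniform for $C_n$, and it equals $j/\theta$ with probability $w_j$ for $D_n$. By (3),

$$
L_n(f,x)=\mathbb Ef\Big(\frac{J+V}n\Big), \tag{4}
$$

where $J_1,\dots,J_N,V$ are independent and $J_\nu$ has the law of $J(nx_\nu)$ conditioned on $J(nx_\nu)/n\in I_\nu$.

**Definition 2.1.** Let $\omega_1(f,\delta):=\sup\{\|f(x)-f(y)\|:x,y\in Y,\ \|x-y\|_\infty\le\delta\}$. A *modulus* is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Put $H^\omega:=\{f\in\Omega:\omega_1(f,\cdot)\le\omega\}$. A *width vector* is a vector $\mathbf m=(m_1,\dots,m_r)\in\mathbb N^r$ with $m_1\le\dots\le m_r$. We set

$$
L_{\mathbf m}:=L_{m_r}\cdots L_{m_1},\qquad \mathcal E_\omega(\mathbf m):=\sup_{f\in H^\omega}\|L_{\mathbf m}f-f\|_\infty.
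$$

Both $\omega$ and $\omega_1(f,\cdot)$ satisfy $\omega(st)\le(1+s)\omega(t)$, which we use freely.

**Remark 2.1.** The mean displacement of a layer is described by

$$
\Psi_\nu(t):=\mathbb EV_\nu-s_q+\mathbb E\psi(t+V_\nu-s_q),\qquad
\mu:=\max_\nu|\Psi_\nu(0)|,\qquad \kappa:=\max_\nu\|\Psi_\nu'\|_\infty\le\psi'(0). \tag{5}
$$

(i) For $A_n$ and $B_n$ we have $\Psi_\nu(t)=-s_q+\psi(t-s_q)$ and $\kappa=\psi'(0)$. Since $t+\psi(t)$ is strictly increasing, $\mu=|s_q+\psi(s_q)|$ vanishes exactly when $q=1$.

(ii) For $C_n$ we have $\Psi_\nu\equiv\frac12-s_q$ and $\kappa=0$. Here $\mu$ vanishes exactly when $q=e^\lambda$.

**Definition 2.2.** For a width vector put

$$
S:=\sum_{i=1}^r\frac1{m_i},\qquad S^*:=\sum_{n\in\{m_1,\dots,m_r\}}\frac1n,\qquad
\sigma:=\Big(\sum_{i=1}^r\frac1{m_i^2}\Big)^{1/2},\qquad \Lambda:=\Big(\frac{m_r}{m_1}\Big)^{4\kappa}.
$$

In $S^*$ each distinct width is counted once. Let $d_i:=m_{i+1}-m_i$ for $i<r$, and $d_r:=0$. Call $i$ *short* if $i<r$ and $(1+2\kappa)d_i\le m_i$, and *long* otherwise. Define

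$$
\varphi_{i,\nu}(t):=t+\frac{\Psi_\nu(-d_it)}{m_i}\ \ (i\text{ short}),\qquad \varphi_{i,\nu}(t):=t\ \ (i\text{ long}).
$$

With $\Pi_\nu$ the nearest point projection of $\mathbb R$ onto $I_\nu$, set

$$
\Phi_\nu:=\Pi_\nu\varphi_{1,\nu}\circ\dots\circ\Pi_\nu\varphi_{r,\nu},\qquad
\Gamma:=\max_\nu\max_{t\in I_\nu}|\Phi_\nu(t)-t|,\qquad \varepsilon:=\sigma+\Gamma. \tag{6}
$$

The maximum exists by compactness or periodicity. A bound on $m_r/m_1$ gives a bound on $\Lambda$, and for $C_n$ we always have $\Lambda=1$.

For the rest of this section we fix a coordinate and drop the index $\nu$. Put $\tau_i:=1/m_i-1/m_{i+1}$ for $i<r$ and $\tau_r:=1/m_r$. A long index satisfies $1/m_i\le(2+2\kappa)\tau_i$. Hence

$$
\sum_{i=1}^r\tau_i=\frac1{m_1}\le\sigma\le S,\qquad \sum_{i\text{ long}}\frac1{m_i}\le\frac K{m_1}. \tag{7}
$$

Put $u_i:=d_i/m_i$ for short $i$ and $u_i:=0$ for long $i$. Then $u_i\le1$, so $u_i\le2\ln(1+u_i)$. Therefore

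$$
|\varphi_i'-1|\le\kappa u_i\le\tfrac12,\qquad \sum_iu_i\le2\ln\frac{m_r}{m_1},\qquad
\prod_i(1+\kappa u_i)\le\Lambda,\qquad\prod_i(1-\kappa u_i)\ge\frac1\Lambda. \tag{8}
$$

In particular, the discrete Gronwall inequality takes the following form for $z_j\ge0$ with $z_{r+1}=0$:

$$
z_j\le z+\sum_{i\ge j}\kappa u_iz_{i+1}\ \ (1\le j\le r)\quad\Longrightarrow\quad\max_jz_j\le\Lambda z. \tag{9}
$$

The *orbit* of $x\in I$ is the sequence $y_{r+1}:=x$, $y_i:=\Pi\varphi_i(y_{i+1})$. It ends at $y_1=\Phi(x)$.

**Lemma 2.2.** *Let $F$ be obtained from $\varphi_1\circ\dots\circ\varphi_r$ by keeping the factors with indices in a set $P$.*

*(i) $1/\Lambda\le F'\le\Lambda$. Deleting a further factor $\varphi_i$ changes $F$ by at most $\Lambda\|\varphi_i-\mathrm{id}\|_\infty$.*

*(ii) $F(x)-x=\sum_{i\in P}\vartheta_i(x)(\varphi_i(x)-x)$ with $1/\Lambda\le\vartheta_i(x)\le\Lambda$.*

*(iii) $|\varphi_1\circ\dots\circ\varphi_r(x)-x|\le\Lambda\max_j\big|\sum_{i\ge j}(\varphi_i(x)-x)\big|$.*

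**Proof.** Part (i) follows from (8). For (ii), let $G_i$ be the composition of the kept factors with index less than $i$. Then $F(x)-x=\sum_{i\in P}[G_i(\varphi_i(x))-G_i(x)]$, and the mean value theorem applies. For (iii), note that $\varphi_i-\mathrm{id}$ is $\kappa u_i$-Lipschitz and apply (9) to $z_j=|\varphi_j\circ\dots\circ\varphi_r(x)-x|$. ■

Iterating (4) gives

$$
L_{\mathbf m}(f,x)=\mathbb Ef(\zeta). \tag{10}
$$

Each coordinate of $\zeta$ is produced from the same coordinate of $x$ by the Markov chain

$$
U_{r+1}:=x,\qquad U_r:=\frac{J(m_rx)}{m_r},\qquad
U_i:=\frac1{m_i}J\Big(m_iU_{i+1}+\frac{m_i}{m_{i+1}}V^{(i+1)}\Big)\ \ (i<r),\qquad \zeta:=U_1+\frac{V^{(1)}}{m_1}.
$$

Every step uses fresh copies of $J$ and $V$ and is conditioned to land in $I$. We write $U_i'$ for the unconditioned step from $U_{i+1}=y$, and $\mathbb E_y$ for expectation given $U_{i+1}=y$.

**Lemma 2.3.** *For $1\le i\le r$ and every possible value $y$ of $U_{i+1}$,*

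$$
\Big|\mathbb E_yU_i'-y-\frac{\Psi(-d_iy)}{m_i}\Big|\le K\tau_i,\qquad|\mathbb E_yU_i'-\varphi_i(y)|\le K\tau_i. \tag{11}
$$

*The centered step $\xi_i:=U_i'-\mathbb E_yU_i'$ satisfies $\mathbb E_y\xi_i^2\ge1/(4m_i^2)$ and $\mathbb E_y\xi_i^4\le K/m_i^4$. For every real $z$,*

$$
\mathbb E_y(U_i-\Pi z)^2\le(\mathbb E_yU_i'-z)^2+\frac K{m_i^2}. \tag{12}
$$

**Proof.** For $i=r$, (11) follows from (3). For $i<r$ the number $m_{i+1}y$ is an integer, so $m_iy\equiv-d_iy\pmod 1$. By (3),

$$
\mathbb E_yU_i'=y+\frac{\mathbb EV}{m_{i+1}}+\frac1{m_i}\Big[-s_q+\mathbb E\psi\Big(-d_iy+V-\frac{d_iV}{m_{i+1}}-s_q\Big)\Big].
$$

This differs from $y+\Psi(-d_iy)/m_i$ by at most $(1+\psi'(0))\tau_i$. For long $i$ we also have $\|\Psi\|_\infty/m_i\le K\tau_i$, so (11) holds. The upper moment bound comes from (3), and the lower one from the independent summand $\chi/m_i$.

For $I=\mathbb R$, (12) is now immediate. Let $I=[a,b]$. Some integer $k$ with $k/m_i\in I$ satisfies $|m_iy-k|\le1$. So the conditioning event has probability at least $\min_{|t|\le1}M_{q,\lambda}(t)>0$, and $\mathbb E_y(U_i-y)^2\le K/m_i^2$.

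Couple the two steps by taking $U_i=U_i'$ if $U_i'\in I$, and an independent sample of the conditioned law otherwise. We claim that

$$
(U_i-\Pi z)^2\le(U_i'-z)^2+(U_i-U_i')^2.
$$

If $U_i'\in I$, this holds because $\Pi$ is $1$-Lipschitz. If $U_i'<a$, then $a=\Pi U_i'$, and the left side is at most $(\Pi z-a)^2+(U_i-a)^2$, which is at most the right side. The case $U_i'>b$ is symmetric. Taking expectations gives (12). ■

We can now bound the spread of $\zeta$ from above.

**Lemma 2.4.** *For every width vector and every $x\in I$,*

$$
\big(\mathbb E|\zeta-\Phi(x)|^2\big)^{1/2}\le K\Lambda\sigma,\qquad
\big(\mathbb E|\zeta-x|^2\big)^{1/2}\le K\sigma+\mu S+\kappa S^*. \tag{13}
$$

**Proof.** Let $(y_i)$ be the orbit of $x$, and let $\rho_i^2:=\mathbb E(U_i-y_i)^2$. Take $z=\varphi_i(y_{i+1})$ in (12). By (8), (11) and Minkowski's inequality,

$$
\rho_i^2\le\big((1+\kappa u_i)\rho_{i+1}+K\tau_i\big)^2+K^2m_i^{-2},\qquad\rho_{r+1}=0.
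$$

Since $((s+t)^2+v^2)^{1/2}\le t+(s^2+v^2)^{1/2}$ for $t\ge0$, downward induction gives

$$
\rho_i\le K\prod_{j\ge i}(1+\kappa u_j)\Big[\sum_{j\ge i}\tau_j+\Big(\sum_{j\ge i}m_j^{-2}\Big)^{1/2}\Big].
$$

Together with (7) and $|\zeta-U_1|\le\sigma$, this proves the first bound.

For the second, let $\rho_i^2:=\mathbb E(U_i-x)^2$ and take $z=x$. Then

$$
\rho_i^2\le(\rho_{i+1}+\|\varphi_i-\mathrm{id}\|_\infty+K\tau_i)^2+K^2m_i^{-2}.
$$

The norm here is at most $\mu/m_i$ if $d_i=0$, and at most $(\mu+\kappa)/m_i$ otherwise. Hence

$$
\Gamma\le\max_\nu\sum_i\|\varphi_{i,\nu}-\mathrm{id}\|_\infty\le\mu S+\kappa S^*, \tag{14}
$$

and the same induction finishes the proof. ■

For the opposite direction we use two standard inequalities. Martingale differences $\xi_i$ satisfy $\mathbb E\max_j|\sum_{i\le j}\xi_i|^4\le K\,\mathbb E(\sum_i\xi_i^2)^2$ (Burkholder and Doob, see [5]). A nonzero random variable $Q\ge0$ with finite variance satisfies $\mathbb P(Q\ge\frac12\mathbb EQ)\ge(\mathbb EQ)^2/(4\mathbb EQ^2)$ (Paley and Zygmund).

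**Lemma 2.5.** *(i) For every width vector there is a starting point $x\in I$ with $\mathbb P(|\zeta-x|\ge c/m_1)\ge\frac12$.*

*(ii) If $\Lambda\le\Lambda_0$, there is a starting point $x\in I$ with $\mathbb P(|\zeta-x|\ge c\langle\sigma\rangle)\ge c$.*

**Proof.** (i) If $I=\mathbb R$, condition on everything except the last copy of $\chi$. Then $\zeta$ takes two equally likely values at distance $1/m_1$. If $I=[a,b]$, then $\zeta\in m_1^{-1}\mathbb Z$, and some $x\in I$ has distance at least $\frac12\min\{b-a,1/m_1\}$ from this grid.

(ii) *The case $I=\mathbb R$.* We prove the stronger statement that, for some constant $c_0>0$,

$$
\mathbb P(|\zeta-w|\ge c_0\sigma)\ge c_0\quad\text{for every starting point and every }w\in\mathbb R. \tag{15}
$$

By (11), (7) and (9), $\max_i|U_i-y_i|\le\Lambda\big(\max_j|\sum_{i\ge j}\xi_i|+K/m_1\big)$. The variables $\xi_r,\dots,\xi_1$ are martingale differences, and $\mathbb E(\sum\xi_i^2)^2\le K\sigma^4$ by Minkowski's inequality. Thus

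$$
\mathbb E\max_i|U_i-y_i|^4\le K\sigma^4. \tag{16}
$$

Let $v_i$ be the standard deviation of $U_i$. Since $|\varphi_i(s)-\varphi_i(t)|\ge(1-\kappa u_i)|s-t|$, the standard deviation of $\varphi_i(U_{i+1})$ is at least $(1-\kappa u_i)v_{i+1}$. The conditional variance formula and Lemma 2.3 give

$$
v_i^2\ge\big((1-\kappa u_i)v_{i+1}-K\tau_i\big)_+^2+\frac1{4m_i^2}.
$$

For $s,t\ge0$ we have $((s-t)_+^2+v^2)^{1/2}+t\ge(s^2+v^2)^{1/2}$. So, by downward induction,

$$
v_i+K\sum_{j\ge i}\tau_j\ge\frac12\prod_{j\ge i}(1-\kappa u_j)\Big(\sum_{j\ge i}m_j^{-2}\Big)^{1/2}.
$$

Hence $v_1+K/m_1\ge\sigma/(2\Lambda)$. Also $v_1\ge1/(2m_1)$, so $\operatorname{Var}\zeta\ge v_1^2\ge c\sigma^2$.

For an independent copy $\tilde\zeta$ we now have $\mathbb E(\zeta-\tilde\zeta)^2\ge c\sigma^2$ and, by (16), $\mathbb E(\zeta-\tilde\zeta)^4\le K\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P(|\zeta-\tilde\zeta|\ge2c_0\sigma)\ge2c_0$, which implies (15).

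*The case $I=[a,b]$.* Put $\ell:=b-a$, and let $\eta>0$ be a small constant. If $1/m_1>\eta$, part (i) suffices. Otherwise let $k\le r$ be the largest index with $\sigma_k:=(\sum_{i\le k}m_i^{-2})^{1/2}\le\eta$. Since $\sigma_{k+1}^2\le2\sigma_k^2$ when $k<r$, we have $\sigma_k\ge\min\{\sigma,\eta/\sqrt2\}$.

Let $\Phi^{(k)}$ be the map (6) of the vector $(m_1,\dots,m_k)$. Choose $x\in I$ at distance at least $\ell/4$ from both $\Phi^{(k)}(a)$ and $\Phi^{(k)}(b)$. Given $U_{k+1}=y$, the rest of the chain is the chain of $(m_1,\dots,m_k)$ started at $y$. We bound the conditional probability for every $y$.

If $|\Phi^{(k)}(y)-x|\ge\ell/8$, then (13) and Chebyshev's inequality give $|\zeta-x|\ge\ell/16$ with probability at least $\frac12$, provided $\eta$ is small.

Otherwise $\Phi^{(k)}(y)$ has distance at least $\ell/8$ from $\Phi^{(k)}(a)$ and $\Phi^{(k)}(b)$. The maps $\Pi\varphi_i$ are nondecreasing, and their compositions are $\Lambda_0$-Lipschitz. So the orbit of $y$ stays between those of $a$ and $b$, at distance at least $\ell/(8\Lambda_0)$ from each. It therefore stays this far from the endpoints of $I$ and is never projected.

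By (16), the unconditioned chain from $y$ stays in $I$ with probability at least $1-K\eta^4$. On that event it coincides with the conditioned chain, under the coupling of Lemma 2.3. By (15), $|\zeta-x|\ge c_0\sigma_k$ with probability at least $c_0-K\eta^4$. This is at least $c_0/2$ for small $\eta$. ■

## 3. Multilayer neural network approximations of exact order

We begin with the direct theorem.

**Theorem 3.1.** *Let $q,\lambda>0$, let $L_n$ be any of $A_n,B_n,C_n,D_n$, and let $\mathbf m$ be any width vector. For every $f\in\Omega$,*

$$
\|L_{\mathbf m}f-f\|_\infty\le2\,\omega_1\Big(f,\sqrt N\min\big\{K\sigma+\mu S+\kappa S^*,\ K\Lambda\sigma+\Gamma\big\}\Big), \tag{17}
$$

*where $K$ depends only on $q$ and $\lambda$.*

**Proof.** Let $\delta$ be the second argument of $\omega_1$ in (17). By Lemma 2.4,

$$
\mathbb E\|\zeta-x\|_\infty\le\Big(\sum_\nu\mathbb E|\zeta_\nu-x_\nu|^2\Big)^{1/2}\le\delta.
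$$

By (10), $\|L_{\mathbf m}(f,x)-f(x)\|\le(1+\delta^{-1}\mathbb E\|\zeta-x\|_\infty)\,\omega_1(f,\delta)\le2\omega_1(f,\delta)$. ■

**Remark 3.1.** The right side of (17) is at most

$$
K\sqrt N\,\omega_1(f,S)\le K\sqrt N\sum_i\omega_1(f,1/m_i).
$$

So (17) implies (1) up to a constant factor. If $\mu=0$ and the widths take $p$ distinct values in $[n,2n]$, it gives the order $\omega_1(f,(\sqrt r+p)/n)$ in place of $r\,\omega_1(f,1/n)$.

The second bound in (17) is exact whenever $\Lambda$ is bounded.

**Theorem 3.2.** *Let $q,\lambda>0$, and let $L_n$ be any of the four families. For every modulus $\omega$ and every width vector with $\Lambda\le\Lambda_0$,*

$$
\mathcal E_\omega(\mathbf m)\asymp\omega(\langle\varepsilon\rangle),\qquad\varepsilon=\sigma+\Gamma. \tag{18}
$$

*For $C_n$ this covers all width vectors.*

**Proof.** The upper bound follows from (17), together with the trivial bound $\omega(\operatorname{diam}Y)$ on a box. For the lower bound we claim that, for some $\nu$ and some $x_\nu\in I_\nu$,

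$$
\mathbb P(|\zeta_\nu-x_\nu|\ge c\langle\varepsilon\rangle)\ge c. \tag{19}
$$

Let $K_1$ be a large constant. If $\Gamma\le K_1\sigma$, this is Lemma 2.5(ii). Otherwise choose $\nu$ and $x_\nu$ with $|\Phi_\nu(x_\nu)-x_\nu|=\Gamma$. By (13) and Chebyshev's inequality, $\mathbb P(|\zeta_\nu-x_\nu|\ge\Gamma/2)\ge\frac12$. This proves (19).

Let $\mathbf e\in X$ be a unit vector and let $\rho>0$. The function $f(y):=\omega(\min\{|y_\nu-x_\nu|,\rho\})\mathbf e$ belongs to $H^\omega$ and vanishes at $x$. So (10) gives

$$
\mathcal E_\omega(\mathbf m)\ge\omega(\rho)\,\mathbb P(|\zeta_\nu-x_\nu|\ge\rho). \tag{20}
$$

Take $\rho=c\langle\varepsilon\rangle$. ■

Next we evaluate $\varepsilon$.

**Theorem 3.3.** *(i) Let $\mu>0$ and $\Lambda\le\Lambda_0$, and for $A_n$ let the box have integer vertices. Then $\langle\varepsilon\rangle\asymp\langle S\rangle$.*

*(ii) For $C_n$ and every width vector, $\mathcal E_\omega(\mathbf m)\asymp\omega(S)$ if $q\ne e^\lambda$, and $\mathcal E_\omega(\mathbf m)\asymp\omega(\sigma)$ if $q=e^\lambda$.*

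**Proof.** (i) By (14), $\varepsilon\le KS$. Take a coordinate with $|\Psi(0)|=\mu$. We treat $\Psi(0)>0$; for the other sign, exchange $a$ and $b$. If $x$ is an integer whose orbit is never projected, Lemma 2.2(ii) and (7) give

$$
\Gamma\ge\Phi(x)-x\ge\frac\mu\Lambda\sum_{i\text{ short}}\frac1{m_i}\ge\frac\mu\Lambda(S-K\sigma),
$$

so $S\le K\varepsilon$. On $\mathbb R$ take $x=0$.

On $[a,b]$ the maps $\varphi_i$ are increasing, with $\varphi_i(a)\ge a$ and $\varphi_i(b)\ge b$. So either the orbit of $a$ is never projected, or it reaches $b$ and stays there. In the first case take $x=a$. In the second, $\Gamma\ge b-a\ge1$.

(ii) Here $\Lambda=1$. If $q\ne e^\lambda$, use (i). If $q=e^\lambda$, then $\Psi\equiv0$ and $\Gamma=0$. Now apply Theorem 3.2. ■

In the symmetric case the displacements of the individual layers change sign and may cancel. The following result limits that cancellation.

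**Theorem 3.4.** *Let $q=1$ and $\Lambda\le\Lambda_0$. Let $L_n$ be $B_n$, or $A_n$ on a box with integer vertices. Then*

$$
\frac1D\sum_{i:\,d_i\le D}\frac{d_i}{m_i}\le K\varepsilon\qquad\text{for every }D\ge1, \tag{21}
$$

*and*

$$
c\Big(\sigma+\frac{S^*}{\ln(e+1/S^*)}\Big)\le\varepsilon\le\sigma+\kappa S^*. \tag{22}
$$

**Proof.** The upper bound in (22) is (14). Since $\kappa>0$, the ratio $m_r/m_1$ is bounded, and so is $\sum u_i$ by (8).

Let $P$ be the set of short indices with $d_i\ge1$. Then $\varphi_i(x)=x-\psi(d_ix)/m_i$ for $i\in P$, and $\varphi_i=\mathrm{id}$ otherwise. These maps are increasing, fix the integers and commute with integer translations. Hence no projection occurs, and in both cases $\Gamma=\sup_{\mathbb R}|\Phi-\mathrm{id}|$ with $\Phi=\varphi_1\circ\dots\circ\varphi_r$.

For $t>0$ put

$$
H(t):=\sum_{i\in P,\ d_it\le1}\frac{d_i}{m_i}\le K,\qquad T(t):=\sum_{i\in P,\ d_it>1}\frac1{m_i},
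$$

$$
\delta(t):=\int_0^tH(s)\,ds=\sum_{i\in P}\frac{\min\{1,d_it\}}{m_i}=tH(t)+T(t).
$$

The function $\delta$ is nondecreasing and concave.

*Step 1: a power bound.* Choose $x_0>0$ with $\psi(u)\ge\kappa u/2$ on $[0,x_0]$. Lemma 2.2(ii) at $x=x_0t$ gives

$$
\varepsilon\ge x-\Phi(x)\ge c\,tH(t)-KT(t).
$$

Thus $tH\le K_1(\varepsilon+\delta-tH)$ for some constant $K_1$. With $\alpha:=1/(1+K_1)$, this reads $t\delta'(t)\le(1-\alpha)(\varepsilon+\delta(t))$ outside a finite set. Integrate from $t=\varepsilon$, where $\delta(\varepsilon)\le K\varepsilon$. We get $\delta(t)\le K\varepsilon(t/\varepsilon)^{1-\alpha}$ for $t\ge\varepsilon$. Since $tH(t)\le\delta(t)$,

$$
H(t)\le K\min\{1,(\varepsilon/t)^\alpha\},\qquad t>0. \tag{23}
$$

*Step 2: a quadratic inequality.* We show that

$$
tH(t)\le K\Big(\varepsilon+\int_0^tH(s)^2ds\Big),\qquad t>0. \tag{24}
$$

Write $\mathcal A_t[u]:=t^{-1}\int_0^\infty u(x)e^{-x/t}dx$ and $F_i:=\varphi_{i+1}\circ\dots\circ\varphi_r$. Then

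$$
x-\Phi(x)=\sum_{i\in P}\frac{\psi(d_iF_i(x))}{m_i}. \tag{25}
$$

By (2),

$$
\mathcal A_t[\psi(d\,\cdot)]=\sum_{k\ge1}\frac{2h_k\,d\,t}{1+(2\pi k\,d\,t)^2}.
$$

This is positive for every $d\ge1$, and it is at least $c\,d\,t$ when $d\,t\le1$. Consequently

$$
\sum_{i\in P}\frac{\mathcal A_t[\psi(d_i\cdot)]}{m_i}\ge c\,tH(t). \tag{26}
$$

We estimate $R_i:=|\mathcal A_t[\psi(d_iF_i)-\psi(d_i\cdot)]|$ in two ways.

First, $|\psi(u)|\le\kappa\min\{1,|u|\}$. For $x>0$, Lemma 2.2(ii) and concavity give $|F_i(x)-x|\le K\delta(x)\le K(1+x/t)\delta(t)$. Hence $R_i\le Kd_i\delta(t)$.

Second, let $G$ be obtained from $F_i$ by deleting the factors with $d_j>d_i$. By Lemma 2.2(i),

$$
\|\psi(d_iF_i)-\psi(d_iG)\|_\infty\le Kd_iT(1/d_i).
$$

The map $G$ is an increasing diffeomorphism with $G(0)=0$, and $|\ln G'|\le2\kappa H(1/d_i)$ by (8). So its inverse $g$ satisfies $g(0)=0$, $g'\ge1/\Lambda$ and $|g'-1|\le KH(1/d_i)$. The substitution $y=G(x)$ yields

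$$
\begin{aligned}
|\mathcal A_t[\psi(d_iG)-\psi(d_i\cdot)]|
&\le\|\psi\|_\infty\int_0^\infty\big|g'(y)e^{-g(y)/t}-e^{-y/t}\big|\frac{dy}t\\
&\le KH(1/d_i)\int_0^\infty\Big(1+\frac yt\Big)e^{-y/(\Lambda t)}\frac{dy}t\le KH(1/d_i).
\end{aligned}
$$

Therefore $R_i\le K\big(d_iT(1/d_i)+H(1/d_i)\big)=Kd_i\delta(1/d_i)$.

The two estimates together give

$$
\sum_{i\in P}\frac{R_i}{m_i}\le K\sum_{i\in P}\frac{d_i}{m_i}\int_0^{\min\{t,1/d_i\}}H(s)\,ds=K\int_0^tH(s)^2ds.
$$

Apply $\mathcal A_t$ to (25). The left side is at most $\varepsilon$, so (26) gives (24).

*Step 3: improving the exponent.* If (23) holds with some $\alpha<\frac12$, then (24) gives $tH(t)\le K\varepsilon^{2\alpha}t^{1-2\alpha}$ for $t\ge\varepsilon$. That is, (23) holds with $2\alpha$. Decrease the exponent of Step 1 to a number of the form $3\cdot2^{-j}$ with $j\ge3$. After $j-2$ repetitions, (23) holds with $\alpha=\frac34$. Then $\int_0^\infty H^2\le K\varepsilon$, and (24) gives

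$$
H(t)\le K\min\{1,\varepsilon/t\},\qquad t>0. \tag{27}
$$

Taking $t=1/D$ proves (21), because the long indices contribute at most $K/m_1\le K\varepsilon$ by (7). Likewise

$$
S^*\le\delta(1)+\frac K{m_1}=\int_0^1H(t)\,dt+\frac K{m_1}\le K\varepsilon\ln(e+1/\varepsilon).
$$

If $\varepsilon\ge1$, this gives $S^*\le K\varepsilon$. If $\varepsilon<1$, it gives $S^*\le K\sqrt\varepsilon$, and hence $\ln(e+1/\varepsilon)\le K\ln(e+1/S^*)$. In both cases $S^*\le K\varepsilon\ln(e+1/S^*)$. Since $\sigma\le\varepsilon$, (22) follows. ■

In Theorem 3.4 we have $\sigma\asymp\sqrt r/m_1$ and $S^*\asymp p/m_1$, where $p$ is the number of distinct widths. For regularly arranged gaps the order has a closed form.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4, let $n_d$ be the number of gaps $d_i$ equal to $d$. Suppose that the positive gaps occur in nondecreasing order and that $n_1\ge n_2\ge\cdots$. Then*

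$$
\varepsilon\asymp\frac{\sqrt r+\max_{d\ge1}d\,n_d}{m_1}. \tag{28}
$$

*In particular, both bounds in (22) are attained, up to constants, along sequences of width vectors with $S^*\to0$ and $\sigma=o(\varepsilon)$.*

**Proof.** Put $Q:=\max_dd\,n_d$. By (21), for every integer $D\ge1$,

$$
K\varepsilon\ge\frac1{Dm_r}\sum_{d\le D}d\,n_d\ge\frac{Dn_D}{2m_r}.
$$

This proves the lower bound.

For the upper bound let $0<t\le\pi$, and split $\sum_{d\le D}n_d\sin(dt)$ at $d=1/t$. The first part is at most $Q$ in absolute value. By Abel summation the second is at most $Qt/\sin(t/2)\le\pi Q$. The positive gaps are ordered and $n_d\le Q$, so

$$
\Big|\sum_{i\le j}\sin(d_it)\Big|\le(2+\pi)Q
$$

for all $j$ and all real $t$. By (2), $|\sum_{i\le j}\psi(d_ix)|\le KQ$. Another Abel summation gives $|\sum_{i\ge j}\psi(d_ix)/m_i|\le KQ/m_1$. Removing the long indices costs at most $K/m_1$. Lemma 2.2(iii) now yields $\Gamma\le K(Q+1)/m_1$, which proves (28).

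For the last assertion, first take $m_i=r^2+i$, $1\le i\le r$, with $r\to\infty$. Then $\varepsilon\asymp S^*\asymp1/r$ and $\sigma\asymp r^{-3/2}$.

Next take $m_1=D\cdot D!$ and, for $d=1,\dots,D$ in turn, $D!/d$ gaps equal to $d$. Then $m_r=2m_1$ and $Q=D!$, while $r\asymp D!\ln D$ as $D\to\infty$. Thus $\sigma=o(1/D)$ and

$$
S^*\asymp\frac{\ln D}D,\qquad\varepsilon\asymp\frac1D\asymp\frac{S^*}{\ln(e+1/S^*)}.\qquad ■
$$

These estimates give a criterion for convergence.

**Corollary 3.1.** *Consider a sequence of width vectors with $m_r/m_1$ bounded; for $C_n$ this assumption is not needed. Then $L_{\mathbf m}f\to f$ uniformly for every uniformly continuous $f\in\Omega$ if and only if $\varepsilon\to0$. Assume also, for $A_n$, that the box has integer vertices. Then this condition is equivalent to:*

*(i) $r=o(m_1)$, for $A_n,B_n$ with $q\ne1$ and for $D_n$ with $\mu>0$;*

*(ii) $r=o(m_1^2)$ and $p=o(m_1)$, for $A_n,B_n$ with $q=1$;*

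*(iii) $S\to0$ for $C_n$ with $q\ne e^\lambda$, and $\sigma\to0$ for $C_n$ with $q=e^\lambda$.*

**Proof.** Sufficiency follows from (17). For necessity, consider the functions $y\mapsto\min\{1,|y_\nu-t|\}\mathbf e$ with $1\le\nu\le N$, where $t\in I_\nu$ for $A_n$ and $t\in[0,1]$ otherwise. They form a compact set in the uniform norm. The operators $L_{\mathbf m}$ are contractions, so their convergence is uniform over this set.

On $\mathbb R$ the chain commutes with integer translations, so in (19) we may take $x_\nu\in[0,1]$. By (10) and (19), the largest error over the set is at least $c\min\{1,\varepsilon\}$. Hence $\varepsilon\to0$. Statements (i)–(iii) follow from Theorems 3.3 and 3.4. ■

Finally we allow every ratio $m_r/m_1$ and every box.

**Theorem 3.6.** *Fix one of the four families. The relation*

$$
\mathcal E_\omega(\mathbf m)\asymp\omega(\langle S\rangle) \tag{29}
$$

*holds uniformly over all moduli and all width vectors if and only if some $\Psi_\nu$ has no real zero. For $A_n$ and $B_n$ this condition is $|\ln q|>2\lambda\|\psi\|_\infty$.*

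**Proof.** The upper bound always holds, by Remark 3.1 and the trivial bound on a box. Suppose that $\Psi=\Psi_\nu$ has no zero. We treat $\Psi\ge c_1>0$, the other sign being symmetric. We claim that, for some starting point $x$,

$$
\mathbb E|\zeta-x|\ge c\langle S\rangle-K/m_1. \tag{30}
$$

On $\mathbb R$ this follows by summing the first inequality of (11) over $i$.

On $[a,b]$ take $x=a$, and put $\ell:=b-a$ and $z_i:=\mathbb E(b-U_i)^2$. By (3), $\mathbb E_yU_i'=y+\Psi(m_iy)/m_i$. So (12) with $z=b$ gives

$$
z_i\le\Big(1-\frac{c_2}{m_i}\Big)z_{i+1}+\frac K{m_i^2},\qquad c_2:=\min\{1,2c_1/\ell\}.
$$

With $z^*:=K/(c_2m_1)$ we get $z_i-z^*\le(1-c_2/m_i)(z_{i+1}-z^*)$. Hence $z_1\le z^*+\ell^2e^{-c_2S}$. Since $z_1\ge\ell^2-2\ell\,\mathbb E(\zeta-a)$, (30) follows.

Let $K_2$ be a large constant. If $\langle S\rangle\le K_2/m_1$, the lower bound in (29) follows from Lemma 2.5(i) and (20). Otherwise (30) gives $\mathbb E|\zeta-x|\ge c\langle S\rangle$. Also $\mathbb E|\zeta-x|^2\le K\langle S\rangle^2$, by (13) and, on a box, by $|\zeta-x|\le\ell$. The Paley–Zygmund inequality and (20) then give the lower bound.

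Conversely, suppose that every $\Psi_\nu$ has a zero. Fix $d\in\mathbb N$ and use the widths $n,n+d,n+2d,\dots$ not exceeding $e^dn$. In each coordinate the increasing maps $\varphi_i$ fix all points of one translate of $d^{-1}\mathbb Z$. So every orbit remains in an interval of length $1/d$, and $\Gamma\le1/d$.

As $n\to\infty$ we have $S\to1$ and $\sigma\to0$, while $\Lambda\le e^{4\kappa d}$. For $\omega(t)=t$, (17) gives $\limsup_n\mathcal E_\omega(\mathbf m)\le2\sqrt N/d$. Since $d$ is arbitrary, (29) fails.

For $A_n$ and $B_n$ the range of $\Psi_\nu$ is $[-s_q-\|\psi\|_\infty,\,-s_q+\|\psi\|_\infty]$, which gives the last assertion. ■

**Remark 3.2.** (i) In the last example $S^*=S$. Hence the bound on $m_r/m_1$ cannot be removed from Theorem 3.4.

(ii) For $\lambda=1$ we have $2\|\psi\|_\infty<0.00066$ and $4\kappa<0.0082$. So for $A_n$ and $B_n$, Theorem 3.6 covers all width vectors once $|\ln q|\ge0.00066$. For the remaining $q$, Theorem 3.2 applies with $\Lambda_0=2$ whenever $m_r/m_1\le10^{36}$.

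(iii) If every $\Psi_\nu$ has a zero and $\Lambda$ is unbounded, the upper bound (17) remains valid, but we do not determine the exact order. All our lower bounds concern the classes $H^\omega$ rather than individual functions.
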